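# Model Selection in Adversarial Linear Bandits at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

In a nested adversarial linear bandit, the losses depend only on the first $d_\star$ features, and $d_\star$ is unknown. A learner that is told $d_\star$ can guarantee regret $\tilde O(d_\star\sqrt T)$ on any action set, whereas model selection by corralling or regret balancing guarantees $\tilde O(d_\star^2\sqrt T)$. We close this gap. Against an oblivious adversary, we give an algorithm with high-probability regret $\tilde O(d_\star\sqrt T)$ for all $d_\star$ simultaneously. The bound makes no assumption on the action set and does not depend on its size or ambient dimension. It can be combined with polylogarithmic regret in stochastic environments with a gap. Against an adaptive adversary, we show that regret $\tilde O(\sqrt T)$ in constant dimension forces regret $\tilde\Omega(\min\{T,d_\star^2\sqrt T\})$ in dimension $d_\star$. Model selection is therefore free up to logarithms in the first case and costs a factor $d_\star$ in the second.

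## 1 Introduction

A bandit algorithm must decide how much to explore before it knows how complex its environment is. Two kinds of guarantees address this difficulty.

**Model selection guarantees** ask for the regret of the smallest correct model in a nested family (Agarwal et al., 2017; Foster et al., 2019).

**Best-of-both-worlds guarantees** ask for $\sqrt T$ regret on adversarial losses and polylogarithmic regret on stochastic ones (Bubeck and Slivkins, 2012).

Pacchiano, Dann and Gentile (2022) obtained both for nested linear bandits. On action sets of unrestricted size, their adversarial bound is $\tilde O(d_\star^2\sqrt T)$. The minimax rate for known $d_\star$ is $\tilde\Theta(d_\star\sqrt T)$ (Dani et al., 2007; Bubeck et al., 2012). The model selection bound is thus vacuous from $d_\star=T^{1/4}$ onwards, although the model is learnable up to $d_\star\approx T^{1/2}$.

We show that whether this loss is necessary depends on the adversary.

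| Adversary | $d_\star$ known | $d_\star$ unknown, previously | $d_\star$ unknown, this paper |
|---|---|---|---|
| Oblivious | $\tilde\Theta(d_\star\sqrt T)$ | $\tilde O(d_\star^2\sqrt T)$ | $\tilde O(d_\star\sqrt T)$ (Theorem 1) |
| Adaptive | $\tilde\Theta(d_\star\sqrt T)$ | $\tilde O(d_\star^2\sqrt T)$ | $\tilde\Omega(d_\star^2\sqrt T)$ (Theorem 3) |

All rates are capped at $T$. The lower bound applies to every algorithm with regret $\tilde O(\sqrt T)$ in constant dimension. Theorem 2 adds a best-of-both-worlds guarantee to Theorem 1.

The square in earlier bounds comes from running the large model on a small fraction of the rounds and waiting for it to outperform the small one. Our algorithm only *tests* whether the small model is wrong, which is much cheaper than learning the large one. To do so, it follows a random list of actions over a long period. An oblivious adversary does not know the list and cannot hide from it.

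The difficulty is that adversarial losses keep changing which actions are cheap to follow, and every change of list weakens the test. We construct an exploration design that covers all larger models, yet changes only $\tilde O(d)$ times while the $d$-dimensional model is in use. This handles $d_\star>d^2$. A separate quadratic test handles $d_\star\le d^2$.

**Related work.** Corralling and regret balancing (Agarwal et al., 2017; Pacchiano et al., 2020; Cutkosky et al., 2021; Pacchiano et al., 2022) square the leading factor in the regret of the base learner. When $\ln|\mathcal A|$ is polylogarithmic, they turn $\sqrt{d_\star T}$ into $d_\star\sqrt T$, and Zhu and Nowak (2022) show that this is unavoidable. That result leaves the gap between $d_\star$ and $d_\star^2$ open for general action sets. Marinov and Zimmert (2021) prove lower bounds for general policy classes, and for switching regret against adaptive adversaries. Zhang (2026) shows that the switching lower bound fails against oblivious adversaries. His algorithm, like ours, separates learning rounds from testing rounds at random.

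Several of our tools are known:

- The learner combines the bonuses of Bartlett et al. (2008) with fixed share (Herbster and Warmuth, 1998).
- Log-determinant designs are classical (Kiefer and Wolfowitz, 1960) and were used for bandits by Foster et al. (2020) and Zimmert and Lattimore (2022).
- Our second regularizer is the universal barrier of a cone (Güler, 1996).
- Foster et al. (2019) introduced quadratic misspecification tests to stochastic model selection, building on Kong and Valiant (2018).
- Trading the number of sampled arms against the effort per arm is familiar from pure exploration (Jamieson et al., 2016).

## 2 Problem Setting and Assumptions

Let $\mathcal A$ be a finite action set. Let $F_1\subseteq F_2\subseteq\cdots$ be known linear spaces of functions on $\mathcal A$ that contain the constants and satisfy $\dim F_d\le d$. For nested linear bandits, $F_d$ is spanned by the constant and the first $d-1$ coordinates, which shifts the dimension by one. No bound depends on $|\mathcal A|$, so compact action sets are covered by discretization.

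The game has $T\ge2$ rounds. In round $t$:

1. The environment chooses $\ell_t\in F_{d_\star}$ with $|\ell_t|\le1$.
2. The algorithm chooses $a_t\in\mathcal A$ without seeing $\ell_t$.
3. The algorithm observes $y_t\in[-1,1]$ with conditional mean $\ell_t(a_t)$.

The regret is
$$\operatorname{Reg}(n)=\max_{a\in\mathcal A}\sum_{t\le n}\big(\ell_t(a_t)-\ell_t(a)\big).$$

An *oblivious* environment fixes in advance an observation distribution for every pair $(t,a)$, and $y_t$ is a fresh draw from the one for $(t,a_t)$. This includes the noiseless case $y_t=\ell_t(a_t)$. An *adaptive* environment may choose $\ell_t$ using $a_1,\dots,a_{t-1}$. An oblivious environment is *stochastic with gap $\Delta$* if $\ell_t$ does not depend on $t$ and one action is better than all others by at least $\Delta>0$.

**Designs.** For a nonnegative measure $\mu$ on $\mathcal A$, write $\mu(f)=\sum_a\mu(a)f(a)$ and $|\mu|=\mu(1)$. Fix a basis $\phi_D$ of $F_D$ and identify functions in $F_D$ with their coefficient vectors. Define
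$$\Sigma_D(\mu)=\mu(\phi_D\phi_D^\top),\qquad K^D_\mu(a,b)=\phi_D(a)^\top\Sigma_D(\mu)^{-1}\phi_D(b),\qquad \kappa^D_\mu(a)=K^D_\mu(a,a).$$
The function $K^D_\mu$ is the kernel of the orthogonal projection onto $F_D$ in $L_2(\mu)$. We use the standard facts that $\kappa^D_\mu$ decreases as $\mu$ increases, that $K_\mu^D(a,b)^2\le\kappa_\mu^D(a)\kappa_\mu^D(b)$, and that
$$\mu(\kappa^D_\mu)=\dim F_D,\qquad \mu\big(K^D_\mu(a,\cdot)^2\big)=\kappa^D_\mu(a),\qquad f(a)^2\le\kappa^D_\mu(a)\,\mu(f^2)\ \text{ for } f\in F_D.\tag{1}$$

## 3 Adversarial Model Selection Using Randomized Audits

Fix $\delta\in(0,1)$ and let $\lambda=\lceil C_0\ln(T/\delta)\rceil$ for a large absolute constant $C_0$. Let $\mathcal D$ be the set of powers of two in $[1,\sqrt T/\lambda^2]$. Call $\mu$ *spanning* if $\Sigma_D(\mu)$ is invertible for all $D\in\mathcal D$. For such $\mu$, set
$$\Phi(\mu)=\sum_{D\in\mathcal D}\frac{\ln\det\Sigma_D(\mu)}{D},\qquad v_\mu(a)=\frac{\partial\Phi}{\partial\mu(a)}=\sum_{D\in\mathcal D}\frac{\kappa^D_\mu(a)}{D}.$$
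By (1), $\mu(v_\mu)\le|\mathcal D|\le\lambda-1$. Let $\pi$ maximize $\Phi$ over probability distributions. First-order optimality gives $v_\pi\le\pi(v_\pi)\le\lambda$.

The algorithm runs one *stage* for each $d\in\mathcal D$ in increasing order, moving on when the stage is rejected. Stage $d$ numbers its rounds from $1$ and uses
$$\gamma=\frac{\lambda d}{\sqrt T},\qquad \eta=\frac1{2\sqrt T},\qquad B=3\lambda d\sqrt T,\qquad \tau=\lceil T/d\rceil,\qquad Q=\lambda^2d.$$
Each round receives an independent uniform role $j_t\in\{0,\dots,\lambda-1\}$. Role $0$ is the *learner*, and the other roles are *auditors*. The learner never uses the auditors' observations. The stage is divided into epochs $I_1,I_2,\dots$, and epoch $e$ has an exploration measure $\mu_e$, defined below.

**The Learner.** Partition $\mathcal A$ into $N\le(1+4T)^d$ cells such that every $f\in F_d$ varies by at most $\|f\|_\infty/T$ on each cell. Such a partition comes from covering the unit ball of the dual of $(F_d,\|\cdot\|_\infty)$ by balls of radius $1/(2T)$.

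The learner keeps a distribution $w_t$ on cells, with $w_1$ uniform. In epoch $e$, put $\xi_e=\gamma\pi+\mu_e$. Among the distributions on $\mathcal A$ that give each cell $S$ mass $w_t(S)$, choose $q_t$ to maximize $\Phi(p_t)$, where
$$p_t=(1-|\xi_e|)\,q_t+\xi_e.$$
Write $K^D_t$ and $\kappa^D_t$ for the quantities associated with $p_t$. The loss estimate and the bonus are
$$\hat\ell_t=\mathbf 1\{j_t=0\}\,y_tK^d_t(a_t,\cdot),\qquad u_t=\frac d{\sqrt T}\,v_{p_t}.$$
Let $z_t(S)$ be the mean of $\hat\ell_t-u_t$ under $q_t(\cdot\mid S)$. In every round, update
$$w_{t+1}(S)=\Big(1-\frac1T\Big)\frac{w_t(S)e^{-\eta z_t(S)}}{\sum_{S'}w_t(S')e^{-\eta z_t(S')}}+\frac1{NT}.$$
For an interval $I$, define the *gap function*
$$f_I=B+\sum_{t\in I}\big(\hat\ell_t-q_t(\hat\ell_t)\big)\in F_d.$$
With high probability, all gap functions are nonnegative even when the model is wrong (Lemma 5). An action therefore never regains much of the ground it has lost to the learner.

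**The Exploration Design.** Let $F_d^+$ be the cone of nonnegative functions in $F_d$. For a strictly positive $H\in F_d$, define
$$\mathcal L_H(\mu)=\mu(H)-d\sqrt T\,\Phi(\mu)+\sqrt T\,\Lambda(\mu),\qquad \Lambda(\mu)=\ln\int_{F_d^+}e^{-\mu(g)}\,dg.$$
Here $H$ is the price of exploring each action, $\Phi$ rewards coverage of all models, and $\Lambda$ keeps the design stable.

Start with the constant function $H_1=2\lambda dB$. Let $\mu_e$ minimize $\mathcal L_{H_e}$ over spanning measures. Epoch $e$ ends as soon as its set of rounds $I_e$ satisfies
$$\mu_e(f_{I_e})\ge\sqrt T\qquad\text{or}\qquad |I_e|=\tau.\tag{2}$$
Then set $H_{e+1}=H_e+f_{I_e}$ if $f_{I_e}\ge0$, and $H_{e+1}=H_e$ otherwise.

**Watch Lists.** At the start of epoch $e$, every auditor draws its own list $b_1,\dots,b_T$ of independent entries. An entry equals $b$ with probability $\nu_e(b)$, and entry $i$ has rate $r_i$, where
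$$\nu_e(b)=\frac{\mu_e(b)H_e(b)}{\lambda d\sqrt T},\qquad r_i=\frac{d\sqrt T}{\max\{i,d\}\,H_e(b_i)}.$$
With the remaining probability the entry is blank. A blank entry has rate zero and contributes zero to every statistic.

In each of its rounds, an auditor does one of three things:

- With probability $1/2$, it plays $a_t\sim p_t$. This is a *reference round*.
- With probability $r_i$, it plays $b_i$. This is a *probe of $i$*.
- Otherwise, it plays $a_t\sim q_t$.

Appendix B.1 verifies that all these distributions are well defined.

**Rejecting a Model.** For a family of vectors $(X_t)$, let $U(X)=\sum_{s\ne t}\langle X_s,X_t\rangle$. After round $n$, auditor $j$ evaluates the following tests on its rounds $\mathcal T_j=\{t\le n:j_t=j\}$.

*Dimension tests.* There is one for each $D\in\mathcal D$ with $d<D\le d^2$. Put
$$V=T\,\Sigma_D(\pi)^{-1}+\sum_{t\le n}\Sigma_D(p_t)^{-1},\qquad X^D_t=2y_t\mathbf 1\{t\text{ is a reference round}\}\,V^{-1/2}\big(K^D_t(a_t,\cdot)-K^d_t(a_t,\cdot)\big).$$
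The auditor *objects* if $U(X^D)>10Q$.

*List test.* Using the list in force at round $t$, put
$$X_{t,i}=\frac{y_t}{\sqrt\tau}\left(\frac{\mathbf 1\{t\text{ probes }i\}}{\sqrt{r_i}}-2\sqrt{r_i}\,\mathbf 1\{t\text{ is a reference round}\}K^d_t(a_t,b_i)\right).$$
Let $X_t$ have one block of $d$ coordinates per epoch, with $(X_{t,i})_{i\le d}$ in the block of its own epoch and zeros elsewhere. For each $i\le T$, let $Z_{e,i}=\sum_{t\in I_e\cap\mathcal T_j}X_{t,i}$, with the probe terms omitted if $r_i\tau<1$. The auditor objects if $U(X)>10Q$ or $\max_{e,i}|Z_{e,i}|>\lambda$.

Each of these tests *triggers* if more than half of the auditors object in it. In addition, a *cost test* triggers if
$$\sum_{t\le n}y_t>\lambda\sum_{t\le n}q_t(\hat\ell_t)+\lambda^4d\sqrt T.\tag{3}$$

> **Algorithm 1: Audit$(T,\delta)$.** For each $d\in\mathcal D$ in increasing order, start afresh and repeat:
> 1. If an epoch begins, compute $\mu_e$ and draw the watch lists.
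> 2. Compute $q_t$ and $p_t$, and draw $j_t$.
> 3. If $j_t=0$, play $a_t\sim p_t$. Otherwise let auditor $j_t$ play.
> 4. Update $w_t$, and end the epoch if (2) holds.
> 5. If any test triggers, move to the next $d$.
>
> If no stage remains, play arbitrarily.

**Theorem 1.** *For every $d_\star$ and every oblivious environment with losses in $F_{d_\star}$, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\max_{n\le T}\operatorname{Reg}(n)=O\big(d_\star\sqrt T\,\ln^8(T/\delta)\big).$$

The proof is in Appendix B. Appendix A shows that obliviousness is necessary.

## 4 Adding Best-of-Both-Worlds Guarantees

Suppose now that an ambient dimension $d_M\ge d_\star$ is known.

**Theorem 2.** *There is an algorithm that, in every oblivious environment and with probability at least $1-\delta$, satisfies $\operatorname{Reg}(T)=O(d_\star\sqrt T\ln^8(T/\delta))$. If the environment is stochastic with gap $\Delta$, it also satisfies*
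$$\operatorname{Reg}(T)=\tilde O(d_\star d_M^2/\Delta).$$
*This improves to $\tilde O(d_M^2/\Delta)$ once $\sqrt T$ exceeds a threshold of order $\tilde O(d_M^2/\Delta)$.*

The corresponding stochastic bound of Pacchiano et al. (2022) is $\tilde O(d_\star^2d_M^2/\Delta)$. Their bound has fewer logarithmic factors and does not require the horizon. They also show that logarithmic regret must depend on the largest model. Our construction follows the candidate-and-challenger scheme of their paper, which builds on Bubeck and Slivkins (2012).

Choose $R_M=\Theta(\lambda^8d_M)$, with $R_M\ge\lambda^8$, so that Audit$(n,e^{-\lambda})$ has regret bound $R_M\sqrt n$ for all $2\le n\le T$. We run one *trial* for each $n=4,16,64,\dots$ such that $W:=R_M\sqrt n\le\sqrt T$. If all trials end, we run Audit$(T,e^{-\lambda})$ on the remaining rounds. A trial has two phases.

### 4.1 First Phase: Finding a Candidate

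Run Audit$(n,e^{-\lambda})$ for $n$ rounds. Let $\hat a$ be its most frequently played action.

### 4.2 Second Phase: Challenging the Candidate

Proceed in blocks $k=1,2,\dots$. Each block starts a fresh copy of Audit$(n,e^{-\lambda})$ on $\mathcal A\setminus\{\hat a\}$, called the challenger. Each round is independently a *challenger round* with probability $2^{-k}$, a *control round* with probability $2^{-k}$, and an ordinary round otherwise. We play $\hat a$ except in challenger rounds.

Let $Y$ be the sum of the block's challenger observations minus the sum of its control observations. If $Y\ge10W$, the block *succeeds* and the next block begins. Otherwise, the trial ends as soon as $Y\le-W$ or the block has used $n$ challenger and control rounds in total.

Appendix C shows that a trial costs $O(W\ln T)$ regret in any oblivious environment. In a stochastic environment, a trial with $W\ge100R_M^2/\Delta$ never ends.

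## 5 Conclusions

Up to logarithmic factors, the price of not knowing the dimension of an adversarial linear bandit is $1$ against oblivious adversaries and $d_\star$ against adaptive ones. We make no claim of computational efficiency and have not optimized the logarithms. The best dependence on $d_M$ in Theorem 2 remains open.

## Appendix A. Lower Bound on Model Selection for Adaptive Environments

**Theorem 3.** *There are absolute constants $c,T_0>0$ such that, for all $T\ge T_0$ and $3\le d\le T$, some nested linear bandit with noiseless feedback has the following property. Suppose an algorithm has expected regret at most $B_0\in[1,T]$ in every oblivious environment with losses in $F_2$. Then, in some adaptive environment with losses in $F_d$,*
$$\mathbb E\operatorname{Reg}(T)\ge\frac c{\ln T}\min\Big\{T,\frac{d^2T}{B_0}\Big\}.$$

Taking $B_0=\tilde O(\sqrt T)$ shows that the $d_\star^2$ in the bound of Pacchiano et al. (2022) cannot be improved against adaptive adversaries. In the proof, the adversary recenters its loss at the posterior mean of a hidden vector. This makes detecting the vector as hard as learning it.

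*Proof.* Let $k=d-2$. The actions are $a_0=(1,0,0,\dots,0)$ and the *risky* actions $(1,1,x)$ for $x\in\{\pm1\}^k$. The space $F_i$ is spanned by the first $i$ coordinates. Set
$$\sigma=\frac1{12\sqrt{\ln T}},\qquad \Delta=10^{-6}\min\Big\{\sigma,\frac{k^2\sigma^2}{B_0}\Big\},\qquad N_0=\Big\lfloor\frac{k^2\sigma^2}{100\Delta^2}\Big\rfloor.$$
Let $\epsilon_t\sim\mathcal N(0,1)$ and $\theta\sim\mathcal N(0,I_k)$ be independent. We first allow unbounded losses, extending the algorithm arbitrarily to observations outside $[-1,1]$.

*Two environments.* In both environments, $\ell_t(a_0)=\sigma\epsilon_t$. In the null environment, every risky action has loss $\sigma\epsilon_t+\Delta/4$. In the alternative,
$$\ell_t(1,1,x)=\sigma\epsilon_t+\frac\Delta4-\frac\Delta k\langle x,\theta-m_t\rangle,$$
where $m_t$ is the conditional mean of $\theta$ given the earlier actions and observations. After $N_0$ risky plays, the alternative sets all losses to zero. Since $m_t$ is a function of the history, the posterior is that of Gaussian linear regression. It is $\mathcal N(m_t,C_t)$ with $C_t\preceq I$.

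*Boundedness.* Outside an event of probability $O(T^{-6})$, all $\epsilon_t$ and all coordinates of all $\theta-m_t$ are at most $4\sqrt{\ln T}$ in absolute value. In that case $|\ell_t|\le1$ throughout. Setting all losses to zero from the first violation onwards gives legal environments. Since $\mathbb E\|\ell_t\|_\infty^2=O(1)$, Cauchy–Schwarz shows that this changes the expected regrets by $O(T^{-2})$. This is negligible compared with $\Delta T\ge10^{-6}\sigma^2$, so we analyze the unbounded environments.

*The algorithm explores too little.* The null environment is a mixture of oblivious ones. In it, the expected number of risky plays is therefore at most $8B_0/\Delta$. The probability of reaching $N_0$ risky plays is at most $8B_0/(\Delta N_0)\le0.0016$.

In the alternative, a risky observation has conditional law $\mathcal N(\Delta/4,\sigma^2+\omega_t)$ given the history and the action, where
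$$\omega_t=\frac{\Delta^2}{k^2}x^\top C_tx\le\frac{\Delta^2}k.$$
Its KL divergence from the null law is at most $\omega_t^2/(4\sigma^4)$. Plays of $a_0$ contribute no divergence. Hence the histories stopped at the $N_0$-th risky play have divergence at most
$$\frac{N_0\Delta^4}{4k^2\sigma^4}\le\frac{\Delta^2}{400\sigma^2}\le10^{-12}.$$
By Pinsker's inequality, the alternative reaches $N_0$ risky plays with probability at most $0.01$.

*Regret in the alternative.* The martingale $m_t$ moves only on the first $N_0$ risky plays. On each, its increment has conditional second moment
$$\frac{\Delta^2\|C_tx\|^2}{k^2(\sigma^2+\omega_t)}\le\frac{\Delta^2}{k\sigma^2}.$$
Thus $\mathbb E\|m_t\|^2\le k/100$, and $\mathbb E\|m_t\|_1\le k/10$.

The algorithm has $\mathbb E\ell_t(a_t)\ge0$. Let $E_t$ be the event that fewer than $N_0$ risky plays precede round $t$. By Cauchy–Schwarz, $\mathbb E[\mathbf 1_{E_t^c}\|\theta\|_1]\le k/10$. The action $a^\star=(1,1,\operatorname{sign}\theta)$ therefore satisfies
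$$-\mathbb E\ell_t(a^\star)\ge\frac\Delta k\Big(\mathbb E[\mathbf 1_{E_t}\|\theta\|_1]-\mathbb E\|m_t\|_1\Big)-\frac\Delta4\ge\Delta\big(\sqrt{2/\pi}-0.45\big)\ge\frac\Delta3.$$
The expected regret is at least $\Delta T/3$, which proves the claim. ∎

## Appendix B. Analysis of Randomized Audits

Call an event *likely* if it fails with probability at most $T^Ce^{-c\lambda}$ for absolute constants $C,c>0$. These constants, and those in $O(\cdot)$ below, do not depend on $C_0$. An intersection of polynomially many likely events is likely. For large $C_0$, a likely event has probability at least $1-\delta$, and $\lambda$ exceeds any given absolute constant.

Let $D_\star$ be the least power of two with $D_\star\ge d_\star$. If $D_\star\notin\mathcal D$, then $\sqrt T\le2\lambda^2d_\star$ and Theorem 1 follows from $\operatorname{Reg}(n)\le2T$. Assume therefore that $D_\star\in\mathcal D$.

Fix a stage $d\le D_\star$ and condition on everything before it. Pad its losses with zeros to length $T$, and run it for all $T$ rounds regardless of the tests. The actual stage is an initial segment of this run.

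**Lemma 4 (Regret per stage).** *Fix $a^\star\in\mathcal A$. The following are likely.*

*(a) If $d=D_\star$, no test ever triggers.*

*(b) For every $n$ at which no test triggers, $\sum_{t\le n}(\ell_t(a_t)-\ell_t(a^\star))=O(\lambda^7D_\star\sqrt T)$.*

*Proof of Theorem 1.* By (a), the algorithm never passes stage $D_\star$. There are at most $\lambda$ stages, and the last round of each costs at most $2$. By (b), the regret against $a^\star$ is $O(\lambda^8D_\star\sqrt T)$ on every prefix. Because the environment is oblivious, a best action for each of the $T$ prefixes is fixed in advance. A union bound over these actions completes the proof. ∎

The rest of this appendix proves Lemma 4.

### B.1 The Design and the Learner

**Proposition (Properties of the design).** *Let $H\in F_d$ be strictly positive. Then $\mathcal L_H$ attains its minimum $\Psi(H)$ over spanning measures. There is a number $\beta\le\lambda d\sqrt T$, independent of $H$, such that the following hold for every minimizer $\mu$, every $c>0$ and every $f\in F_d^+$:*

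1. *$\mu(H)=\beta$ and $\Psi(cH)=\Psi(H)+\beta\ln c$.*
2. *$v_\mu\le H/(d\sqrt T)$.*
3. *$f\le\mu(f)H/\sqrt T$.*
4. *$\Psi(H+f)\ge\Psi(H)+\sqrt T\ln\big(1+\mu(f)/\sqrt T\big)$.*

*Proof.* The cone $F_d^+$ has the constant $1$ in its interior, and a spanning measure is positive on its nonzero elements. Hence $\Lambda$ is finite and smooth on spanning measures. Both $\Lambda$ and $-\Phi$ are convex and decreasing. A change of variables gives
$$\mathcal L_H(c\mu)=\mathcal L_H(\mu)+(c-1)\mu(H)-\beta\ln c,\qquad \beta=\sqrt T\Big(\dim F_d+d\sum_{D\in\mathcal D}\frac{\dim F_D}D\Big).$$
Since $\mu$ is at most $|\mu|$ times the counting measure, $\mathcal L_H(\mu)\ge|\mu|\min H-\beta\ln|\mu|-\text{const}$. On bounded sets, $\Lambda$ is bounded below, and $-\Phi$ tends to infinity near non-spanning measures. So a minimizer exists. The scaling identity gives item 1.

Let $P_\mu$ be the distribution on $F_d^+$ with density proportional to $e^{-\mu(g)}$. First-order optimality in the coordinate $\mu(a)$ gives
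$$H(a)\ge d\sqrt T\,v_\mu(a)+\sqrt T\,\mathbb E_{g\sim P_\mu}g(a).\tag{4}$$
Both terms on the right are nonnegative, which gives item 2.

Items 3 and 4 are trivial for $f=0$. Otherwise let $s(g)=\max\{s:g\ge sf\}$. For $x\ge0$, the set $\{g:s(g)\ge x\}$ is the translate $xf+F_d^+$, so it has $P_\mu$-probability $e^{-x\mu(f)}$. Thus $s(g)$ is exponential with rate $\mu(f)$. In particular $\mathbb E_{P_\mu}g(a)\ge f(a)/\mu(f)$, and (4) gives item 3.

For item 4, take any spanning $\mu'$ and let $r=\mu'(f)/\mu(f)$. The Bregman divergence $\Lambda(\mu')-\Lambda(\mu)-\langle\nabla\Lambda(\mu),\mu'-\mu\rangle$ equals $\mathrm{KL}(P_\mu\|P_{\mu'})$. Applying the data processing inequality to $s(g)$ bounds it below by the divergence between two exponential laws, which is $r-1-\ln r$. By optimality of $\mu$ and convexity of $-\Phi$,
$$\mathcal L_{H+f}(\mu')\ge\Psi(H)+r\mu(f)+\sqrt T\,(r-1-\ln r).$$
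Minimizing over $r>0$ gives item 4. ∎

Item 1 shows that $|\nu_e|\le1$. Since $H_e\ge H_1$ and $\sum_{i\le T}1/i\le\lambda$, we also have
$$|\mu_e|\le\frac{\sqrt T}{2B},\qquad \sum_ir_i\le\frac{\sqrt T}{2B}=\frac1{6\lambda d}.\tag{5}$$
Together with $\gamma\le1/\lambda$, this shows that the algorithm is well defined and that $q_t\le2p_t$.

Next, $p_t\ge\gamma\pi$ implies $v_{p_t}\le\lambda/\gamma$. Consequently,
$$u_t\le1,\qquad q_t(u_t)\le\frac{2\lambda d}{\sqrt T},\qquad \kappa^D_t\le\frac{D\sqrt T}d\,u_t,\qquad 1\le\kappa^d_t\le\sqrt T,\qquad |\hat\ell_t|\le\sqrt T.\tag{6}$$
The lower bound on $\kappa_t^d$ is (1) with $f=1$. Finally, $p_t\ge\mu_e$ for $t\in I_e$, so item 2 gives
$$\kappa^D_t\le\kappa^D_{\mu_e}\le\frac{DH_e}{d\sqrt T},\qquad r_i\,\kappa^d_t(b_i)\le1.\tag{7}$$

**Lemma 5 (Gap functions).** *It is likely that $f_I\ge\sum_{t\in I}u_t\ge0$ pointwise, for all intervals $I$.*

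*Proof.* By (6), $\eta|z_t|\le1$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we obtain
$$\ln\frac{w_{t+1}(S)}{w_t(S)}\ge-\frac2T+\eta\big(w_t(z_t)-z_t(S)\big)-\eta^2w_t(z_t^2).$$
All weights lie in $[1/(NT),1]$. Summing over $I$ gives
$$\sum_{t\in I}\big(w_t(z_t)-z_t(S)\big)\le\frac{\ln(NT)+2}\eta+\eta\sum_{t\le T}w_t(z_t^2).\tag{8}$$
By Jensen's inequality and (1),
$$w_t(z_t^2)\le2q_t(\hat\ell_t^2)+2\le4\cdot\mathbf 1\{j_t=0\}\kappa^d_t(a_t)+2.$$
The variables $\mathbf 1\{j_t=0\}\kappa_t^d(a_t)$ lie in $[0,\sqrt T]$ and have conditional means at most $d$. By Lemma 9, their sum is likely $O(dT)$. The right side of (8) is then $O(d\sqrt T\ln T)$.

By optimality, $q_t(\cdot\mid S)$ is supported on the maximizers of $v_{p_t}$ in $S$. For every $a\in S$, it follows that
$$z_t(S)\le\hat\ell_t(a)+T^{-1/2}-u_t(a).$$
Also $w_t(z_t)=q_t(\hat\ell_t)-q_t(u_t)$. Substituting into (8) and using (6),
$$\sum_{t\in I}\big(q_t(\hat\ell_t)-\hat\ell_t(a)+u_t(a)\big)\le2\lambda d\sqrt T+O(d\sqrt T\ln T)\le B.\qquad∎$$

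**Lemma 6 (Epochs).** *On the event of Lemma 5, the following hold.*

*(a) The number of epochs is $m\le\lambda^2d$.*

*(b) Every initial segment $I$ of epoch $e$ satisfies $\mu_e(f_I)\le2\sqrt T$ and $f_I\le2H_e$.*

*(c) Every epoch $e$ that starts by round $n$ satisfies $H_e\le f_{[1,n]}+6\lambda^3d^2\sqrt T$.*

*Proof.* (a) The functions $H_e$ increase and are at most $H_1+TB+2T^{3/2}\le2TH_1$. Since $\Psi$ is monotone, item 1 bounds its total increase by $\lambda d\sqrt T\ln(2T)$. By item 4, an epoch ended by the first condition in (2) increases $\Psi$ by at least $\sqrt T\ln2$. At most $d$ epochs are ended by the second condition. Hence $m\le\lambda d\log_2(2T)+d+1\le\lambda^2d$.

(b) By (5), $\mu_e(f_I)$ starts at $B|\mu_e|\le\sqrt T/2$ and changes by at most $2\sqrt T|\mu_e|\le\sqrt T$ per round. Rule (2) gives the first bound, and item 3 gives the second.

(c) Let $e'$ be the epoch containing $n$. Gap functions are nonnegative, so
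$$H_e\le H_{e'}+f_{I_{e'}\cap[1,n]}=H_1+(e'-1)B+f_{[1,n]}.$$
Finally, $H_1+mB\le2\lambda^2dB=6\lambda^3d^2\sqrt T$. ∎

### B.2 The Auditors' Votes

Let $\mathcal G$ be generated by all the roles, together with the actions and observations of the learner's rounds. The epochs, the measures $\mu_e,p_t,q_t$, and the event of Lemma 5 are $\mathcal G$-measurable. The environment is oblivious and the learner ignores the auditors. Hence, given $\mathcal G$, the auditors are independent and their list entries are independent draws from the measures $\nu_e$. Given its lists as well, an auditor's rounds are independent.

Let $\bar\ell_t$ be the $L_2(p_t)$-projection of $\ell_t$ onto $F_d$. Then $p_t(\bar\ell_t^2)\le1$, and the conditional mean of $\hat\ell_t$ given the past is $\bar\ell_t/\lambda$. For a fixed $n$, define the residuals
$$\rho_t=\ell_t-\bar\ell_t,\qquad R^j_e=\sum_{t\in I_e\cap\mathcal T_j}\rho_t,\qquad R^j=\sum_eR^j_e.$$
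They belong to $F_{D_\star}$ and vanish if $d=D_\star$. By (1) and (6),
$$p_t(\rho_t^2)\le1,\qquad |\rho_t|\le1+\sqrt{\kappa^d_t}\le2\sqrt{\kappa^d_t}.\tag{9}$$

**Lemma 7 (Validity and power).** *Fix $n$ and an auditor $j$. Condition on $\mathcal G$, and assume the event of Lemma 5.*

*(a) If $d=D_\star$, the auditor objects in any given test with probability at most $0.1$.*

*(b) If $d<D_\star\le d^2$ and $\|R^j\|^2_{V^{-1}}\ge1000Q$, where $V$ belongs to dimension test $D_\star$, the auditor objects in that test with probability at least $0.9$.*

*(c) If $\sum_e\mu_e\big((R^j_e)^2\big)\ge2\lambda^4T$, the auditor objects in the list test with probability at least $0.9$.*

*Proof.* We verify the conditions of Lemma 10 for each test.

**Dimension tests.** Given a vector $x$, let $h\in F_D$ represent the functional $f\mapsto x^\top f$ in $L_2(p_t)$. Then $p_t(h^2)=x^\top\Sigma_D(p_t)^{-1}x$. This functional maps $K^D_t(a,\cdot)-K^d_t(a,\cdot)$ to the value at $a$ of the component of $h$ orthogonal to $F_d$. That component has $L_2(p_t)$-norm at most that of $h$. Therefore
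$$\mathbb E\,X^D_t(X^D_t)^\top\preceq2V^{-1/2}\Sigma_D(p_t)^{-1}V^{-1/2}.$$
The sum of these matrices is at most $2I$, so its Frobenius norm is at most $2\sqrt D\le2d\le Q$.

If $d=D_\star$, all means vanish, and Lemma 10 gives (a) for these tests.

If $D=D_\star$, the means are $V^{-1/2}\rho_t$. Since $V^{-1}\preceq\Sigma_D(\pi)/T$, we have $\sum_t\|\ell_t\|^2_{V^{-1}}\le1$. Since $p_t(\bar\ell_t^2)\le1$, we have $\bar\ell_t\bar\ell_t^\top\preceq\Sigma_D(p_t)^{-1}$. Thus $V^{-1/2}(\sum_t\bar\ell_t\bar\ell_t^\top)V^{-1/2}\preceq I$. This matrix has rank at most $d$, so its trace is at most $d$. Hence
$$\sum_t\|\rho_t\|^2_{V^{-1}}\le2+2d\le Q,$$
and Lemma 10 gives (b).

**List test: individual entries.** Drop the superscript $j$. Given the lists,
$$\mathbb EX_{t,i}=\sqrt{r_i/\tau}\,\rho_t(b_i),\qquad \mathbb EX_{t,i}^2\le\frac{1+2r_i\kappa^d_t(b_i)}\tau\le\frac3\tau.$$
Every summand of $Z_{e,i}$ is bounded by $2$. For a retained probe term this follows from $r_i\tau\ge1$. For a reference term it follows from (7) and $\kappa_t^d\le\sqrt T\le\tau$. Omitting the probe terms changes the mean of $Z_{e,i}$ by at most $\sqrt{r_i\tau}<1$. Lemma 9 with $L=4$ and $x=\lambda/8$ therefore shows that it is likely that
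$$\big|Z_{e,i}-\sqrt{r_i/\tau}\,R_e(b_i)\big|<\lambda\quad\text{for all }e,i.\tag{10}$$

**List test: the quadratic statistic.** For any function $h$, the sampling rule gives
$$\mathbb E[r_ih(b_i)]=\frac{\mu_e(h)}{\lambda\max\{i,d\}}.\tag{11}$$
Given the lists, $M=\sum_t\mathbb EX_tX_t^\top$ is block diagonal, with blocks
$$M_e\preceq\frac1\tau\sum_{t\in I_e\cap\mathcal T_j}(I+2G_t),\qquad G_t=\big(\sqrt{r_ir_k}\,K^d_t(b_i,b_k)\big)_{i,k\le d}.$$
The diagonal entries of $G_t$ are at most $1$ by (7). By (11), $\mu_e\le p_t$ and (1), each off-diagonal entry has expected square at most
$$\frac1{\lambda^2d^2}\sum_{a,b}p_t(a)p_t(b)K^d_t(a,b)^2\le\frac1d.$$
So $\mathbb E\|G_t\|_F^2\le2d$. Minkowski's inequality gives $\mathbb E\|M_e\|_F^2\le16d$, and Lemma 6(a) gives $\mathbb E\|M\|_F^2\le16\lambda^2d^2$.

Similarly, (9) and (11) show that $\sum_t\sum_{i\le d}r_i\rho_t(b_i)^2/\tau$ has expectation at most $T/\tau\le d$. By Markov's inequality, the lists satisfy both conditions of Lemma 10 with probability at least $1-17/\lambda^2$. Together with (10), this proves (a) for the list test.

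**List test: power.** Define
$$h_e=\frac{d\sqrt T\,R_e^2}{\tau H_e},\qquad W_{e,i}=\frac{r_iR_e(b_i)^2}\tau=\frac{h_e(b_i)}{\max\{i,d\}}.$$
The variables $W_{e,i}$ are independent. By (7) and (9), $h_e\le4d\tau\le8T$. The assumption in (c) implies
$$\sum_e\nu_e(h_e)=\frac1{\lambda\tau}\sum_e\mu_e(R_e^2)\ge\lambda^3d.$$
At least half of this sum comes from one of the following two ranges.

*Case 1: $h_e\ge4\lambda^2d$.* For a value $h$ in this range, the number of indices $i\le T$ with $h/\max\{i,d\}\ge4\lambda^2$ is $\lfloor h/(4\lambda^2)\rfloor\ge h/(8\lambda^2)$. Hence
$$\sum_{e,i}\mathbb P(W_{e,i}\ge4\lambda^2)\ge\lambda/16.$$
With probability at least $1-e^{-\lambda/16}$, one of these events occurs. By (10), the corresponding $|Z_{e,i}|$ then exceeds $\lambda$.

*Case 2: $h_e<4\lambda^2d$.* The sum $\sum_e\sum_{i\le d}W_{e,i}\mathbf 1\{W_{e,i}<4\lambda^2\}$ has mean at least $\lambda^3d/2$, and its variance is at most $4\lambda^2$ times its mean. By Chebyshev's inequality, with probability at least $1-32/\lambda$ over the lists,
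$$\Big\|\sum_t\mathbb E[X_t\mid\text{lists}]\Big\|^2=\sum_e\sum_{i\le d}W_{e,i}\ge\frac{\lambda^3d}4\ge1000Q.$$
Lemma 10 then gives $U(X)>10Q$, except with total probability $0.02+O(1/\lambda)$.

In both cases (c) follows. ∎

### B.3 The Cost of Auditing

**Lemma 8.** *If $d=D_\star$, it is likely that the cost test never triggers.*

*Proof.* Put $g_t=\ell_t-q_t(\ell_t)$ and $\hat g_t=\hat\ell_t-q_t(\hat\ell_t)$. We first show that it is likely that
$$\sum_{t\in I}g_t\le2\lambda f_I+O(\lambda B)\quad\text{pointwise, for all intervals }I.\tag{12}$$
Fix one representative $a$ of each cell. Since $\bar\ell_t=\ell_t$, the variables $g_t(a)/\lambda-\hat g_t(a)$ are martingale differences. They are bounded by $4\sqrt T$, and their conditional variances are at most
$$\frac2\lambda\big(\kappa^d_t(a)+q_t(\kappa^d_t)\big)\le\sqrt T\,u_t(a)+d.$$
Apply Lemma 9 with $L=4\sqrt T$ and $x=\lambda+\ln N$, and take a union bound over cells and intervals. By Lemma 5, the sum of these differences over $I$ is at most $f_I(a)+O(B)$. Since $\sum_{t\in I}\hat g_t=f_I-B$, this proves (12) at the representatives. Within a cell, $\sum_{t\in I}g_t$ varies by at most $1$ and $f_I$ by at most $\sqrt T$. So (12) holds everywhere.

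Let $\tilde\mu^j_e=\sum_ir_i\delta_{b_i}$ be the probing measure of auditor $j$ in epoch $e$. Given the past and the current lists, $y_t$ has mean
$$q_t(\ell_t)+\Big(\frac{\lambda+1}{2\lambda}(\gamma\pi+\mu_e)+\frac1\lambda\sum_j\tilde\mu^j_e\Big)(g_t).$$
Fix $n$ and write $f_e=f_{I_e\cap[1,n]}$ for the epochs started by round $n$. By Lemma 9, $\sum_{t\le n}y_t$ is likely within $O(\lambda\sqrt T)$ of the sum of these means. Using (12), the mass bounds (5), and $|g_t|\le2$, we obtain
$$\sum_{t\le n}\big(y_t-q_t(\ell_t)\big)\le2\gamma T+2\lambda\sum_e\Big(\mu_e+\frac1\lambda\sum_j\tilde\mu^j_e\Big)(f_e)+O(\lambda m\sqrt T).\tag{13}$$

By Lemma 6(b), $\sum_e\mu_e(f_e)\le2m\sqrt T$. Given $\mathcal G$, the terms $r_if_e(b_i)$ of one auditor are independent. They lie in $[0,2\sqrt T]$, because $f_e\le2H_e$ and $r_i\le\sqrt T/H_e(b_i)$. By (11), their total mean is at most $2m\sqrt T$. Lemma 9 shows that their sum is likely $O((m+\lambda)\sqrt T)$. Thus the right side of (13) is $O(\lambda^3d\sqrt T)$.

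Finally, the variables $q_t(\ell_t)/\lambda-q_t(\hat\ell_t)$ are martingale differences, bounded by $2\sqrt T$ and with conditional variance at most $d$. Their sum is likely $O((d+\lambda)\sqrt T)$. Altogether,
$$\sum_{t\le n}y_t-\lambda\sum_{t\le n}q_t(\hat\ell_t)=O(\lambda^3d\sqrt T),$$
which is below the threshold in (3). ∎

### B.4 Proof of Lemma 4

Given $\mathcal G$, the votes are independent. By Lemma 7, Hoeffding's inequality and a union bound over tests and rounds, the following are likely:

- If $d=D_\star$, neither a dimension test nor the list test ever triggers.
- Whenever all auditors satisfy the hypothesis of Lemma 7(b), or all satisfy that of Lemma 7(c), a test triggers.

The first statement and Lemma 8 prove part (a).

For part (b), let $n$ be a round at which no test triggers, and put $\Gamma=f_{[1,n]}(a^\star)$. By Lemma 5, $\Gamma\ge\sum_{t\le n}u_t(a^\star)\ge0$. It is likely that $\sum_{t\le n}(\ell_t(a_t)-y_t)=O(\lambda\sqrt T)$. Since the cost test does not trigger, the definition of $\Gamma$ gives
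$$\sum_{t\le n}\ell_t(a_t)\le\lambda\Big(\sum_{t\le n}\hat\ell_t(a^\star)-\Gamma\Big)+O(\lambda^4d\sqrt T).$$

For each auditor $j$, the variables
$$\hat\ell_t(a^\star)+\mathbf 1\{j_t=j\}\rho_t(a^\star)-\ell_t(a^\star)/\lambda$$
are martingale differences. By (6) and (9), they are bounded by $4\sqrt T$ and have conditional variance at most $5\kappa^d_t(a^\star)/\lambda\le\sqrt T\,u_t(a^\star)$. By Lemma 9, their sum is likely at most $\Gamma/4+4\lambda\sqrt T$. Hence, for every $j$,
$$\sum_{t\le n}\big(\ell_t(a_t)-\ell_t(a^\star)\big)\le\lambda\Big(|R^j(a^\star)|-\frac34\Gamma\Big)+O(\lambda^4d\sqrt T).\tag{14}$$

We claim that some auditor $j$ satisfies
$$R^j(a^\star)^2\le2\lambda^6D_\star\sqrt T\,\big(\Gamma+6\lambda^3D_\star\sqrt T\big).\tag{15}$$
This is trivial if $d=D_\star$. There are two other cases.

*Case $d<D_\star\le d^2$.* Since dimension test $D_\star$ does not trigger, some $j$ has $\|R^j\|^2_{V^{-1}}<1000Q$. By Cauchy–Schwarz, $v_\pi\le\lambda$ and (6),
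$$R^j(a^\star)^2\le1000Q\Big(T\kappa^{D_\star}_\pi(a^\star)+\sum_{t\le n}\kappa^{D_\star}_t(a^\star)\Big)\le1000\lambda^2D_\star\sqrt T\,\big(\lambda d\sqrt T+\Gamma\big).$$

*Case $D_\star>d^2$.* Since the list test does not trigger, some $j$ has $\sum_e\mu_e((R^j_e)^2)<2\lambda^4T$. Apply (1) in each epoch started by round $n$, and then Cauchy–Schwarz over these epochs. With (7) and Lemma 6(a),(c), this gives
$$R^j(a^\star)^2\le2\lambda^4T\sum_e\kappa^{D_\star}_{\mu_e}(a^\star)\le2\lambda^4T\cdot\lambda^2d\cdot\frac{D_\star\big(\Gamma+6\lambda^3d^2\sqrt T\big)}{d\sqrt T}.$$

Both cases imply (15). By the AM–GM inequality, $|R^j(a^\star)|\le\Gamma/2+O(\lambda^6D_\star\sqrt T)$. Substituting into (14) and using $\Gamma\ge0$ proves part (b). ∎

## Appendix C. Best-of-Both-Worlds Regret

*Proof of Theorem 2.* Assume $|\mathcal A|\ge2$, since otherwise the regret is zero.

**Regret of one trial.** Fix a trial and an action $a\ne\hat a$. For an initial segment of block $k$, define
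$$C=\sum_{\text{challenger rounds}}\big(\ell_t(a_t)-\ell_t(\hat a)\big),\qquad \Theta=\sum_{\text{all rounds}}\big(\ell_t(a)-\ell_t(\hat a)\big).$$
The regret in this segment is $C$ against $\hat a$, and $C-\Theta$ against $a$.

By a Chernoff bound, the block likely has at most $2^k(n+\lambda)$ rounds. The two processes
$$Y-C\qquad\text{and}\qquad\sum_{\text{challenger rounds}}\big(\ell_t(a)-\ell_t(\hat a)\big)-2^{-k}\Theta$$
are martingales with increments bounded by $3$. Over that many rounds, their total conditional variance is $O(n+\lambda)$. By Lemma 9 with $L=2\sqrt n$, both are likely at most $O(\lambda\sqrt n)\le W/2$ in absolute value throughout the block.

Given the round types, the challenger faces an oblivious environment. Its regret is therefore likely at most $W$ on all prefixes. Combining these facts,
$$|Y-C|\le W/2,\qquad Y\le2^{-k}\Theta+2W.\tag{16}$$

The stopping rules ensure $-2W\le Y\le11W$. Hence $C\le12W$ and $\Theta\ge-4W2^k$ at all times, and a successful block has $\Theta\ge8W2^k$. Since $\Theta\le2T$, a trial has $O(\ln T)$ blocks.

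Only the last block can have negative $\Theta$. If its index is $k\ge2$, the preceding block contributes at least $8W2^{k-1}$, which cancels the deficit. If $k=1$, the deficit is at most $8W$. The first phase costs at most $W$. So the trial has regret $O(W\ln T)$ against any fixed action.

**Adversarial environments.** The values of $W$ double from trial to trial and are at most $\sqrt T$. All trials together thus cost $O(\sqrt T\ln T)$. Theorem 1 bounds the regret on the remaining rounds, which gives the first claim.

**Stochastic environments.** Consider a trial with $\sqrt n\ge100R_M/\Delta$, so that $n\Delta\ge100W$ and $n\ge\lambda$. Its first phase makes at most $W/\Delta<n/2$ suboptimal plays, so $\hat a$ is optimal. Then $C\ge0$, and (16) gives $Y>-W$ throughout.

If a block uses $n$ challenger and control rounds, it is likely that at least $n/4$ of them are challenger rounds. In that case $Y\ge n\Delta/4-W/2\ge10W$, and the block succeeds. The trial therefore never ends.

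The first $n\in\{4,16,\dots\}$ with $\sqrt n\ge100R_M/\Delta$ has $W\le200R_M^2/\Delta$. If $\sqrt T\ge200R_M^2/\Delta$, this trial is on the schedule, and the total regret is $O(R_M^2\ln T/\Delta)=\tilde O(d_M^2/\Delta)$. Otherwise $\sqrt T<200R_M^2/\Delta$, and the adversarial bound is itself $\tilde O(d_\star d_M^2/\Delta)$. ∎

## Appendix D. Additional Technical Lemmas

**Lemma 9 (Freedman-type inequality).** *Let $\zeta_t$ be martingale differences with $|\zeta_t|\le L$, and let $x>0$. With probability at least $1-e^{-x}$, for all $n$,*
$$\sum_{t\le n}\zeta_t\le\frac1L\sum_{t\le n}\mathbb E_{t-1}\zeta_t^2+Lx.$$
*In particular, adapted variables $Y_t\in[0,L]$ satisfy $\sum_{t\le n}Y_t\le2\sum_{t\le n}\mathbb E_{t-1}Y_t+Lx$ for all $n$, with the same probability.*

*Proof.* Since $e^z\le1+z+z^2$ for $|z|\le1$, the process $\exp\sum_{t\le n}(\zeta_t/L-\mathbb E_{t-1}\zeta_t^2/L^2)$ is a supermartingale. Ville's inequality gives the first claim. The second follows from $\operatorname{Var}_{t-1}Y_t\le L\,\mathbb E_{t-1}Y_t$. ∎

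**Lemma 10 (Quadratic test).** *Let $X_t$ be finitely many independent random vectors with means $x_t$. Put $x=\sum_tx_t$ and $M=\sum_t\mathbb EX_tX_t^\top$. Suppose that $\|M\|_F\le Q$ and $\sum_t\|x_t\|^2\le Q$.*

*(a) If all $x_t=0$, then $\mathbb P(U(X)>10Q)\le0.02$.*

*(b) If $\|x\|^2\ge1000Q$, then $\mathbb P(U(X)\le10Q)\le0.02$.*

*Proof.* Let $C_t$ be the covariance of $X_t$, so that $\sum_tC_t\preceq M$. We have $\mathbb EU=\|x\|^2-\sum_t\|x_t\|^2$ and
$$U-\mathbb EU=2\sum_t\langle X_t-x_t,\,x-x_t\rangle+\sum_{s\ne t}\langle X_s-x_s,\,X_t-x_t\rangle.$$
The two sums are uncorrelated. Therefore
$$\operatorname{Var}U=4\sum_t(x-x_t)^\top C_t(x-x_t)+2\sum_{s\ne t}\operatorname{tr}(C_sC_t)\le8Q\Big(\|x\|^2+\sum_t\|x_t\|^2\Big)+2Q^2.$$
In case (a), $\mathbb EU=0$ and $\operatorname{Var}U\le2Q^2$. In case (b), $\mathbb EU-10Q\ge0.98\|x\|^2$ and $\operatorname{Var}U\le0.009\|x\|^4$. Chebyshev's inequality gives both claims. ∎
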